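# The best remainder in the Bahadur representation for the innovation distribution in nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract** In nonparametric autoregression of order one, the innovation distribution function has an estimator whose Bahadur representation holds with remainder $o_p(n^{-1/2})$. We determine, up to logarithmic factors, the smallest remainder that any estimator can have in this representation. We assume that the autoregression function has a bounded second derivative and a linear growth bound with slope less than one. The innovation density is positive and centered, has a moment of order $8/3$, and is Hölder of order $\xi\in[1/3,1]$. The best remainder is $n^{-3/5}$ for $\xi\le 1/2$, $n^{-2(1+\xi)/5}$ for $1/2\le\xi\le3/4$, and $n^{-7/10}$ for $\xi\ge3/4$. One estimator attains all three rates.

**Keywords** Bahadur representation · Lower bound · Recursive residuals · Residual-based empirical distribution function

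**Mathematics Subject Classification** 62M05 · 62G30 · 62G20

## 1 Introduction

A Bahadur representation writes an estimator as an average plus a remainder. For sample quantiles the representation is due to Bahadur [2], and Kiefer [10] found the exact order of the remainder. Representations of residual-based empirical distribution functions in parametric time series models are treated in [11,14]. For remainder rates in linear autoregression see [12].

For nonparametric regression functions such representations are proved in [1,16,17,19] and applied to the bootstrap in [20]. For nonparametric autoregression see [18,22]. These papers show that the remainder is $o_p(n^{-1/2})$. Similarly, Efromovich [6] shows that residuals can replace the errors, to first order, in density estimation. We know of no lower bound for the remainder in these nonparametric models, and of no estimator shown to have a remainder of optimal order.

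Our starting point is the result of Müller, Schick and Wefelmeyer [18]. One observes $X_0,\dots,X_n$ from a stationary process
$$X_j=r(X_{j-1})+\varepsilon_j,\qquad j\in\mathbb Z,$$
where $\varepsilon_j$ is independent of the past and has distribution function $F$ and density $f$. We use the following conditions.

(F) The density $f$ is positive and Hölder of order $\xi\in(0,1]$, with $E\varepsilon_1=0$ and $E|\varepsilon_1|^{8/3}<\infty$.

(R) The derivative $r''$ exists and is bounded, and $|r(x)|\le c_0|x|+c_1$ with $c_0<1$.

Write $\|\cdot\|$ for the supremum norm, $\mathbb F$ for the empirical distribution function of $\varepsilon_1,\dots,\varepsilon_n$, and $\bar\varepsilon$ for their mean. Put
$$\mathbb L(t)=\mathbb F(t)+f(t)\bar\varepsilon .$$
For $\xi>1/3$, and with a moment of order greater than $8/3$, Theorem 1 of [18] gives an estimator at uniform distance $o_p(n^{-1/2})$ from $\mathbb L$. Its proof has a bias bound of order $(n\log n)^{-1/2}$ and so yields no better power of $n$. We show that the best power is
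$$\rho(\xi)=\begin{cases}3/5,&1/3\le\xi\le1/2,\\ 2(1+\xi)/5,&1/2\le\xi\le3/4,\\ 7/10,&3/4\le\xi\le1.\end{cases}$$
By an estimator we mean any right-continuous random function of $t$ based on $X_0,\dots,X_n$.

**Theorem 1** *Let $\hat F_n$ be any sequence of estimators.*

(a) *For each $\xi\in[1/3,1]$ there is a pair $(r,f)$ satisfying (F) and (R) for which*
$$\limsup_{n\to\infty}P\big(\|\hat F_n-\mathbb L\|>n^{-\rho(\xi)}\log^{-5}n\big)\ge1/2 .$$

(b) *There is an $r$ satisfying (R) for which, with standard normal innovations,*
$$\limsup_{n\to\infty}P\big(|\hat F_n(0)-\mathbb L(0)|>n^{-7/10}\log^{-1}n\big)=1 .$$

The pair $(r,f)$ does not depend on $n$, so the theorem limits results for a fixed process, such as that of [18]. The process can be taken arbitrarily close to Gaussian white noise.

We now describe an estimator that attains these rates. Throughout, $\lambda=\log n$ and $\nabla_yG=G(\cdot+y)-G$. Averages over empty sets are zero.

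The first ingredient uses recursive residuals [5]; for their use in estimating innovation densities see [9]. For $i\ge0$ with $2^i\le n^{1/3}$, let $S_i=\{x:2^i\le1+|x|<2^{i+1}\}$. Divide each half of $S_i$ into $\lceil n^{1/5}2^{i/4}\rceil$ bins of equal length. Put $z_j=(1,X_{j-1})^\top$. If $X_{j-1}$ lies in the bin $B$, let
$$\Sigma_j=n^{-2}I_2+\sum z_lz_l^\top,\qquad \hat r_j=z_j^\top\Sigma_j^{-1}\sum z_lX_l,\qquad \kappa_j=z_j^\top\Sigma_j^{-1}z_j,$$
with sums over $1\le l<j$ such that $X_{l-1}\in B$. Set
$$\mathcal J_i=\{1\le j\le n:X_{j-1}\in S_i,\ \kappa_j\le1\},\qquad N_i=|\mathcal J_i|,\qquad N=\sum_iN_i .$$
Let $\tilde{\mathbb F}_i$ be the empirical distribution function of the residuals $X_j-\hat r_j$, $j\in\mathcal J_i$, centered at their mean, and put $\tilde{\mathbb F}=\sum_i(N_i/N)\tilde{\mathbb F}_i$.

The second ingredient aligns the residuals on a fine scale. For a function $\varrho$ on $[0,1]$ and a closed interval $J\subset[0,1]$, let $\mathbb F_J$ be the empirical distribution function of those $X_j-\varrho(X_{j-1})$ with $X_{j-1}\in J$. Call $\varrho$ *admissible* if $\|\varrho'\|,\|\varrho''\|\le\lambda$ and
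$$\|\mathbb F_J-\mathbb F_{J'}\|\le\frac{\lambda^2}{\sqrt{n\ell}},\qquad \|\nabla_y(\mathbb F_J-\mathbb F_{J'})\|\le\lambda^2\sqrt{\frac y{n\ell}}\tag{1.1}$$
for all $J,J'$ of equal length $\ell\ge n^{-1/3}$ and all $y\in[\ell^2,1]$. Take the first admissible $\varrho$ in a fixed list of the polynomials with rational coefficients, or $\varrho=0$ if there is none. Let $\check{\mathbb F}$ be the empirical distribution function of its centered residuals with $X_{j-1}\in[0,1]$.

Finally, let $T_iG(t)$ be the average of $G$ over $[t-\eta_i,t+\eta_i]$, where $\eta_i=n^{-3/10}2^i$, and put
$$\mathbb F^\circ=\sum_i\frac{N_i}N\big(T_i\tilde{\mathbb F}_i+(1-T_i)\check{\mathbb F}\big).$$
Our estimator $\hat{\mathbb F}$ equals $\tilde{\mathbb F}$ if $\|\tilde{\mathbb F}-\mathbb F^\circ\|\le n^{-3/5}\lambda^4$, and $\mathbb F^\circ$ otherwise. It involves neither $\xi$ nor the constants in (F) and (R).

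**Theorem 2** *Assume (F) and (R). If $\xi\ge1/3$, then*
$$\|\hat{\mathbb F}-\mathbb L\|=O_p(n^{-\rho(\xi)}\log^4n).$$
*If $\xi\ge1/2$, then both $\hat{\mathbb F}$ and $\tilde{\mathbb F}$ have remainder $O_p(n^{-\rho(\xi)}\log n)$. If $\xi<1/3$, then $\hat{\mathbb F}$ has remainder $O_p(n^{-1/2-3\xi/10}\log^4n)$.*

The three rates have the following interpretation. The function $r$ is typically uncertain by $\delta=n^{-2/5}$. About $n\delta$ residuals may therefore fall on the wrong side of $t$, which costs $(\delta/n)^{1/2}=n^{-7/10}$. The same uncertainty hides a ripple in $f$ of wavelength $\delta$ and height $\delta^\xi$, which costs $\delta^{1+\xi}$. But a ripple higher than $\delta^{1/2}$ carries more information about location than the rest of the density, and can be used to improve the estimate of $r$. The loss therefore stops at $\delta^{3/2}=n^{-3/5}$.

We do not determine the exact logarithmic factors, or the best exponent for $\xi<1/3$. The estimator $\tilde{\mathbb F}$ is easy to compute, whereas $\check{\mathbb F}$ serves only to show that the lower bound is attained.

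Section 2 gives some consequences. Theorems 1 and 2 are proved in Sects. 3 and 4, with martingale inequalities collected in Sect. 5. The central step of each proof is deferred to Sects. 6 and 7.

## 2 Applications

*Recovering the centered innovations.* The empirical distribution function of $\varepsilon_j-\bar\varepsilon$ is $\mathbb F(\cdot+\bar\varepsilon)$. By Lemma 4 below and (F),
$$\|\mathbb F(\cdot+\bar\varepsilon)-\mathbb L\|=O_p\big(n^{-3/4}\lambda^{1/2}+n^{-(1+\xi)/2}\big).$$
For $\xi\ge1/3$ this is smaller than $n^{-\rho(\xi)}$ by a power of $n$. Hence $\rho(\xi)$ is also the best exponent for recovering this unobserved function.

*Goodness-of-fit statistics.* Under (F) and (R) with $\xi\ge1/3$, the Kolmogorov–Smirnov statistic $n^{1/2}\|\hat{\mathbb F}-F\|$ is within $O_p(n^{1/2-\rho(\xi)}\lambda^4)$ of $n^{1/2}\|\mathbb L-F\|$. The law of the latter does not involve $r$ and can be simulated under a simple hypothesis on $F$.

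*Rough innovation densities.* The last part of Theorem 2 gives the remainder $o_p(n^{-1/2})$ for every $\xi>0$. The restriction $\xi>1/3$ in [18] can thus be removed by changing the estimator.

## 3 Proof of Theorem 1

From now on $n$ is large, $C$ denotes constants independent of $n$, and $\mathcal F_j=\sigma(X_l:l\le j)$. Let $\varphi$ be the standard normal density.

A *ripple* is the second derivative of a function $Ae^{-y^2/(2\tau^2)}\cos(\omega y+\alpha)$ with real $A,\omega,\alpha$ and $0<\tau\le1/2$. Its integral and first moment vanish. Let $\mathcal B_0$ consist of the pairs $(r,u)$ in which $r$ is a compactly supported $C^2$ function and $u$ is a finite sum of ripples. Let $\mathcal B$ be its completion under the norm
$$\|r\|+\|r'\|+\|r''\|+\|u/\varphi\|+\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|^\xi},$$
and let $\mathcal U$ be the open ball of radius $1/2$ about zero. For $(r,u)\in\mathcal U$, the function $r$ and the density $f=\varphi+u$ satisfy (R) and (F).

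The transition densities $f(y-r(x))$ are at most $1$, and for $y\in[0,1]$ they have a common positive lower bound. So Doeblin's condition holds uniformly on $\mathcal U$. We use two standard consequences. The stationary density is $L_1$-continuous in $(r,u)$, and for bounded $\psi$,
$$\operatorname{Var}\sum_{j=1}^n\psi(X_{j-1})\le Cn\|\psi\|^2.\tag{3.1}$$

**Lemma 1** *Let $(r_*,0)\in\mathcal B_0\cap\mathcal U$. There are $(r_n,0)\to(r_*,0)$ in $\mathcal B_0$ under which the probability in Theorem 1(b) tends to one.*

*Proof* Let $K=\lceil n^{1/5}\rceil$ and $\delta=K^{-2}/\lambda$. Take a nonzero $C^2$ function $\psi\ge0$ supported in $[0,1]$ and put $\psi_k(x)=\psi(Kx-k+1)$. The functions
$$r_\theta=r_*+\delta\sum_{k=1}^K\theta_k\psi_k,\qquad\theta\in\{-1,1\}^K,$$
are at distance $O(1/\lambda)$ from $r_*$. Set $Y_j=X_j-r_*(X_{j-1})$, $s_{kj}=\delta\psi_k(X_{j-1})$, and
$$W_k=\sum_js_{kj}Y_j,\qquad D_k=\sum_j\big(\mathbf 1[-s_{kj}<Y_j\le s_{kj}]-2\varphi(0)s_{kj}\big).$$
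Under $(r_\theta,\varphi)$ we have
$$n\mathbb L(0)=D_0+\frac12\sum_{k=1}^K\theta_kD_k,\tag{3.2}$$
where $D_0$ is a function of the data alone.

Since $E\sum_js_{kj}^2=O(\lambda^{-2})$, we have $W_k=o_p(1)$. For the same reason, $D_k$ differs by $o_p(1)$ from a martingale with bounded increments and conditional variance $(1+O(\delta))2\varphi(0)\sum_js_{kj}$. By (3.1), $\sum_js_{kj}$ is asymptotically equivalent in probability to its mean, which has exact order $n^{2/5}/\lambda$. The martingale central limit theorem [8, Corollary 3.1] now gives
$$P(|D_k|>b_n)\to1,\qquad b_n=n^{1/5}\lambda^{-3/4}.$$
These statements hold along every sequence of $k$ and $\theta$, and hence uniformly. So, with probability tending to one, at least $K/2$ indices satisfy $|W_k|\le1$ and $|D_k|>b_n$.

Give $\theta$ the uniform prior, and start every chain from the stationary law of $(r_*,\varphi)$. The change of initial law alters probabilities by $o(1)$. Given the data, the $\theta_k$ are now independent, with probabilities proportional to $e^{\theta_kW_k}$.

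Write $Q(Z)=\sup_xP(x\le Z\le x+b_n)$. For independent $Z_k$, the Kolmogorov–Rogozin inequality [21] states that
$$Q\Big(\sum_kZ_k\Big)\le C\Big(\sum_k(1-Q(Z_k))\Big)^{-1/2}.$$
On the event above, (3.2) thus falls in any given interval of length $b_n$ with posterior probability $O(n^{-1/10})$. An interval of length $2n^{3/10}/\lambda$ is covered by $O(n^{1/10}\lambda^{-1/4})$ such intervals. Hence the prior average of the probability in Theorem 1(b) tends to one, and so does its maximum over $\theta$. □

**Lemma 2** *Let $1/3\le\xi<3/4$ and $(r_*,u_*)\in\mathcal B_0\cap\mathcal U$. There are $(r_n,u_n)\to(r_*,u_*)$ in $\mathcal B_0$ under which the probability in Theorem 1(a) has lower limit at least $1/2$.*

*Proof* Let $f_*=\varphi+u_*$, with distribution function $F_*$, and let $g_*$ be the stationary density for $(r_*,f_*)$. Put
$$h=n^{-1/5},\qquad\tau=h^2/\lambda,\qquad\omega=\lambda/\tau,\qquad a=\omega^{-\max(\xi,1/2)}/\lambda,$$
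and define
$$U_{\alpha,z}(y)=a\omega^{-2}e^{-(y-z)^2/(2\tau^2)}\cos(\omega y+\alpha),\qquad f_\alpha=f_*+U_{\alpha,0}''.$$
The added ripple is bounded by $Cae^{-y^2/(4\tau^2)}$ and its derivative by $Ca\omega$. Its norm is therefore $O(a\omega^\xi)=o(1)$.

Take a $C^2$ function $\psi\ge0$ supported in $[-1,1]$ with $\sum_k\psi(x-k)=1$. With $K=\lceil\lambda/h\rceil$, let
$$r_\theta(x)=r_*(x)+\sum_{|k|\le K}\theta_k\psi(x/h-k),$$
and let the $\theta_k$ be independent $N(0,\tau^2)$ under the prior. The bumps overlap so that the value of $r_\theta$ is uncertain at every observed point. The set $\Theta=\{\max_k|\theta_k|\le\tau\lambda^{1/2}\}$ has prior probability tending to one. On it, $r_\theta-r_*$ has norm $O(\lambda^{-1/2})$.

Consider the cells $[(k-1)h,kh)$, $-K<k\le K$, and let $m=\lceil2nh\rceil$. For a path $x_0,\dots,x_n$, let $\mathcal A_k$ consist of the first $m$ times $j$ with $x_{j-1}$ in cell $k$, or of all such times if there are fewer. With $e_j=x_j-r_\theta(x_{j-1})$, put
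$$P_k=\prod_{j\in\mathcal A_k}f_\alpha(e_j),\qquad G=g_*(x_0)\prod_{j\notin\bigcup_k\mathcal A_k}f_*(x_j-r_*(x_{j-1})).$$
The sets $\mathcal A_k$ are predictable, so $G\prod_kP_k$ is a probability density.

Under the stationary law of $(r_\theta,f_\alpha)$ with $\theta\in\Theta$, all observations lie in $(-\lambda,\lambda)$ with probability tending to one. The number of visits to a cell is stochastically smaller than a binomial $(n,h)$ variable. Thus, with probability tending to one, every time belongs to some $\mathcal A_k$. By continuity of the stationary density, $G\prod_kP_k$ is within $o(1)$ in $L_1$ of the true joint density, uniformly in $\theta\in\Theta$ and $\alpha$.

Let $M_\alpha$ be the prior average of $G\prod_kP_k$. We show in Sect. 6 that
$$\|M_{\pi/2}-M_{-\pi/2}\|_1\to0.\tag{3.3}$$
Put $b=\pi/\omega$. For $\alpha=\pm\pi/2$, the variable $\mathbb L(b)-\mathbb L(0)$ has mean
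$$F_*(b)-F_*(0)\pm\frac a\omega\big(1+e^{-b^2/(2\tau^2)}\big).$$
Its variance is $O((b+a^2)/n)=O(n^{-7/5})$, whereas $a/\omega\ge n^{-\rho(\xi)}\lambda^{-9/2}$ and $\rho(\xi)<7/10$. Consequently, outside an event of probability $o(1)$, the inequality $\|\hat F_n-\mathbb L\|\le n^{-\rho(\xi)}\lambda^{-5}$ forces
$$\hat F_n(b)-\hat F_n(0)-F_*(b)+F_*(0)$$
to have the sign of $\alpha$. By (3.3), every rule for guessing this sign errs with average probability at least $1/2-o(1)$. Some $\theta\in\Theta$ and $\alpha=\pm\pi/2$ therefore have the required property. □

We now pass to a fixed pair. Let $\xi<3/4$, and let $\pi_n(r,u)$ be the probability in Theorem 1(a). For fixed $n$ this is lower semicontinuous on $\mathcal U$. Indeed, the joint density is $L_1$-continuous, and the supremum over $t$ may be restricted to the rationals. For almost every path no innovation is rational, so each such $\mathbb L(t)$ is continuous at the given pair. Fatou's lemma gives the assertion.

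For $p<1/2$, the set where $\pi_n\le p$ for all $n\ge n_0$ is thus closed in $\mathcal U$. It has no interior, by Lemma 2 and the density of $\mathcal B_0$. By Baire's theorem, the union of these sets over $n_0$ and rational $p<1/2$ has dense complement. This proves (a) for $\xi<3/4$.

The same argument with Lemma 1, with $p<1$, and with the closure of the pairs $(r,0)\in\mathcal B_0$ in place of $\mathcal B$, proves (b). Part (b) implies (a) for $\xi\ge3/4$. □

## 4 Proof of Theorem 2

Under (F) and (R) the process is ergodic and $f$ is bounded. In particular, $f$ is Hölder of every order below $\xi$. Iterating the growth condition gives $E|X_0|^{8/3}<\infty$, and hence
$$EN_i\le nP(X_0\in S_i)\le Cn2^{-8i/3}.\tag{4.1}$$

Put $\Delta_j=\hat r_j-r(X_{j-1})$. Fix a bin $B\subset S_i$; its length is at most $h_i=n^{-1/5}2^{3i/4}$. Let $\sum_B$ denote summation over the $j$ with $X_{j-1}\in B$. We use two familiar least squares identities [5,13]. First, observation $j$ multiplies the determinant of the design matrix by $1+\kappa_j$, so
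$$\sum\nolimits_B\frac{\kappa_j}{1+\kappa_j}\le\sum\nolimits_B\log(1+\kappa_j)\le C\lambda.\tag{4.2}$$
Second, it raises the minimum over $w$ of $n^{-2}|w|^2+\sum(X_l-w^\top z_l)^2$ by $(X_j-\hat r_j)^2/(1+\kappa_j)$. Take for $w$ the coefficients of a tangent to $r$ in $B$. Then $|w|=O(n^{2/3})$, and
$$\sum\nolimits_B\frac{(\varepsilon_j-\Delta_j)^2}{1+\kappa_j}\le C+\sum\nolimits_B(\varepsilon_j+b_j)^2$$
with predictable $|b_j|\le Ch_i^2$. Taking expectations and using (4.2) gives
$$E\sum\nolimits_B\frac{\Delta_j^2}{1+\kappa_j}\le C\lambda+Ch_i^4\,nP(X_0\in B).$$
Summing over the bins, we obtain $E\sum_{j\in\mathcal J_i}\Delta_j^2\le Cn^{1/5}2^{i/3}\lambda$.

The centered residuals in $\mathcal J_i$ are $\varepsilon_j-d_j$, where $d_j=\Delta_j-\bar\Delta_i+\bar\varepsilon_i$ and the bars denote means over $\mathcal J_i$. Doob's inequality, applied on dyadic ranges of $N_i$, gives $E[N_i\bar\varepsilon_i^2]\le C\lambda$. Hence
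$$E\sum_{j\in\mathcal J_i}d_j^2\le Cn^{1/5}2^{i/3}\lambda.\tag{4.3}$$
By (4.1), (4.3) and Hölder's inequality,
$$E\sum_{j\in\mathcal J_i}|d_j|^q\le Cn^{1-2q/5}\lambda^{q/2}2^{-i/24},\qquad1\le q\le7/4.\tag{4.4}$$

There are $O(n^{17/60})$ bins. By (4.2), each has $O(\lambda)$ times with $\kappa_j>1$. The expected number of observations outside all bins is $O(n^{1/9})$. Thus $E(n-N)=O(n^{3/10})$. Let
$$\mathbb L_i(t)=\frac1{N_i}\sum_{j\in\mathcal J_i}\big(\mathbf 1[\varepsilon_j\le t]+f(t)\varepsilon_j\big).$$
The discarded times are predictable, so the sum of $|\varepsilon_j|$ over them is also $O_p(n^{3/10})$. Therefore
$$\Big\|\mathbb L-\sum_i\frac{N_i}N\mathbb L_i\Big\|=O_p(n^{-7/10}).\tag{4.5}$$

Write $N_i(\tilde{\mathbb F}_i-\mathbb L_i)=B_i+R_i$, where
$$B_i(t)=\sum_{j\in\mathcal J_i}\big(F(t+d_j)-F(t)-f(t)d_j\big).$$
The $d_j$ and the $\varepsilon_j$ have the same sum over $\mathcal J_i$. So $R_i(t)$ is the sum in Lemma 4 with $s=t-\bar\Delta_i+\bar\varepsilon_i$. That lemma and (4.4) with $q=1$ yield
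$$\sum_i\|R_i\|=O_p(n^{3/10}\lambda^{3/4}).\tag{4.6}$$
With $q=1+\min(\xi,3/4)$ we have $\|B_i\|\le C\sum_{j\in\mathcal J_i}|d_j|^q$. Relations (4.4)–(4.6) now give
$$\|\tilde{\mathbb F}-\mathbb L\|=O_p(n^{-2q/5}\lambda).\tag{4.7}$$
This is the asserted rate for $\tilde{\mathbb F}$ when $\xi\ge1/2$.

Next let $\zeta=\min(\xi,1/3)$ and $\gamma_n=n^{-1/2-3\zeta/10}$. We claim that
$$\|\mathbb F^\circ-\mathbb L\|=O_p(\gamma_n\lambda^3).\tag{4.8}$$
By (4.5), it suffices to bound the weighted sums of the three terms in
$$T_i(\tilde{\mathbb F}_i-\mathbb L_i)-(1-T_i)(\mathbb L_i-F)+(1-T_i)(\check{\mathbb F}-F).$$
We use $\|(T_iF)''\|\le C\eta_i^{\zeta-1}$ and $\|(1-T_i)f\|\le C\eta_i^\zeta$.

For the first term, Taylor's formula and (4.3) give
$$\sum_i\|T_iB_i\|\le C\sum_i\eta_i^{\zeta-1}\sum_{j\in\mathcal J_i}d_j^2=O_p(n\gamma_n\lambda),$$
and (4.6) covers $T_iR_i$. For the second term, Lemma 4 without shifts gives, with probability tending to one and for all $i$,
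$$N_i\|(1-T_i)(\mathbb L_i-F)\|\le C\Big(\sqrt{\lambda N_i\eta_i}+\lambda+\eta_i^\zeta\Big|\sum_{j\in\mathcal J_i}\varepsilon_j\Big|\Big).$$
By (4.1), the sum over $i$ of the right-hand sides has expectation $O(n\gamma_n)$.

For the third term, let $\mathbb F_c$ be the empirical distribution function of the $\varepsilon_j$ with $X_{j-1}\in[0,1]$. Their number is of exact order $n$ by the ergodic theorem. We show in Sect. 7 that, for some random $s_n$,
$$\|\check{\mathbb F}-\mathbb F_c(\cdot+s_n)\|=O_p(n^{-3/5}\lambda^3),\qquad s_n=O_p(n^{-1/2}).\tag{4.9}$$
Applying Lemma 4 to $\mathbb F_c-F$, we find, uniformly in $i$,
$$\|(1-T_i)(\check{\mathbb F}-F)\|\le C|s_n|\eta_i^\zeta+C\sqrt{\lambda\eta_i/n}+O_p(n^{-3/5}\lambda^3)\le2^{i/2}O_p(\gamma_n\lambda^3).$$
Since $\sum_i2^{i/2}N_i/N=O_p(1)$ by (4.1), this proves (4.8).

By construction $\|\hat{\mathbb F}-\mathbb F^\circ\|\le n^{-3/5}\lambda^4$, which gives the theorem for $\xi<1/2$. For $\xi\ge1/2$, relations (4.7) and (4.8) imply $P(\hat{\mathbb F}=\tilde{\mathbb F})\to1$. □

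## 5 Technical details

Freedman's inequality [7] concerns a martingale $M$ that starts at zero, has increments bounded by $c$, and has total conditional variance $V$. It states that
$$P(|M|\ge s,\ V\le v)\le2\exp\big(-s^2/(2cs+2v)\big).$$
Applying it with $v=2^k\lambda$ and $s=C\sqrt{\lambda v}$ for $0\le k\le\lceil\log_2n\rceil$ gives the following.

**Lemma 3** *Let $Y_1,\dots,Y_n$ be adapted and bounded by one, and put $V=\sum_jE(|Y_j|\mid\mathcal F_{j-1})$. For each $p$ there is a constant $C_p$ such that, with probability at least $1-n^{-p}$,*
$$\Big|\sum_j\big(Y_j-E(Y_j\mid\mathcal F_{j-1})\big)\Big|\le C_p(\sqrt{\lambda V}+\lambda).$$

In the next two lemmas we assume (F) and (R).

**Lemma 4** *Consider at most $n$ predictable sets $\mathcal J\subset\{1,\dots,n\}$. Let $\Delta_j$ be predictable and, with probability tending to one, bounded by $n$ on these sets. Then, with probability tending to one, for all these $\mathcal J$ and all real $s,t$,*
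$$\Big|\sum_{j\in\mathcal J}\big(\mathbf 1[\varepsilon_j\le s+\Delta_j]-\mathbf 1[\varepsilon_j\le t]-F(s+\Delta_j)+F(t)\big)\Big|\le C\Big(\lambda\sum_{j\in\mathcal J}|s+\Delta_j-t|\Big)^{1/2}+C\lambda.$$

*Proof* Lemma 3 gives the bound $C(\sqrt{\lambda V}+\lambda)$, with $V=\sum_{j\in\mathcal J}|F(s+\Delta_j)-F(t)|$, simultaneously for $s,t\in n^{-1}\mathbb Z\cap[-2n,2n]$. Rounding $s$ and $t$ to this grid changes $V$ and the compensator by $O(1)$. By monotonicity, the bound extends to all $s,t\in[-2n,2n]$.

We may assume $\max_j|\varepsilon_j|<n$. Truncating $s$ and $t$ at $\pm2n$ then changes no indicator, and changes $V$ and the compensator by $O(1/n)$. Finally, $F$ is Lipschitz. □

Let $\mu_n$ be the empirical measure of the pairs $(X_{j-1},\varepsilon_j)$. Put
$$\bar g(x)=\frac1n\sum_{j=1}^nf(x-r(X_{j-2})),\qquad\mu(dx,dy)=\bar g(x)f(y)\,dx\,dy,\qquad\nu=\mu_n-\mu.$$
Write $\nu(J,\Delta)=\nu\{(x,y):x\in J,\ y\le\Delta(x)\}$. Let $\mathcal D$ be the class of functions on $[0,1]$ whose first two derivatives are bounded by $2\lambda$.

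**Lemma 5** *With probability tending to one, the following bounds hold for all intervals $J\subset[0,1]$, with $\ell$ the length of $J$. First,*
$$|\nu(J\times\mathbb R)|\le C\big(\sqrt{\lambda\ell/n}+\lambda/n\big).\tag{5.1}$$
*If $\ell\ge n^{-1/3}$ and $\Delta\in\mathcal D$, then $|\nu(J,\Delta)|\le C\lambda\sqrt{\ell/n}$. If in addition $\Gamma\in\mathcal D$ and $|\Delta-\Gamma|\le y$ on $J$ for some $y\ge\ell^2$, then*
$$|\nu(J,\Delta)-\nu(J,\Gamma)|\le C\lambda\sqrt{\ell y/n}.\tag{5.2}$$

*Proof* Call $A=\{(x,y):x\in J,\ l_1(x)<y\le l_2(x)\}$ a trapezoid if each of $l_1,l_2$ is either infinite or affine with slope in $[-n,n]$. We first show that, simultaneously for all trapezoids,
$$|\nu(A)|\le C\big(\sqrt{\lambda\mu(A)/n}+\lambda/n\big).\tag{5.3}$$
Given $\mathcal F_{j-2}$, the pair $(X_{j-1},\varepsilon_j)$ has density $f(x-r(X_{j-2}))f(y)$. Lemma 3, applied separately to odd and even $j$, thus gives (5.3) on any fixed family of polynomially many sets. We may ignore the region $|y|>n$. There $\mu$ has mass $O(n^{-2})$, and with probability tending to one $\mu_n$ has none. Rounding endpoints, slopes and intercepts to $n^{-1}\mathbb Z$ then brackets every trapezoid between two members of a polynomial family whose $\mu$-masses differ by $O(1/n)$. This proves (5.3), and with it (5.1).

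To treat curves we use dyadic polygons, as in discrepancy bounds for convex sets [4]. Let $L_p$ interpolate $\Delta$ linearly on $2^p$ equal parts of $J$. The region between $L_p$ and $L_{p+1}$ consists of $2^{p+1}$ trapezoids, each of area at most $C\lambda(\ell2^{-p})^3$.

Stop at the first $p=p_*$ with $\ell2^{-p}\le n^{-1/3}$. The region between $L_{p_*}$ and $\Delta$ is covered by $2^{p_*}\le2\ell n^{1/3}$ trapezoids of $\mu$-mass $O(\lambda/n)$. By (5.3), their $\mu_n$-masses are of the same order. Summing, we get
$$|\nu(J,\Delta)-\nu(J,L_0)|\le C\lambda\sum_{p\ge0}2^{-p/2}\sqrt{\ell^3/n}+C\lambda\ell n^{-2/3}\le C\lambda\sqrt{\ell^3/n}.$$
The remaining assertions follow from (5.3), applied to the region below the chord $L_0$ and to the region between the chords of $\Delta$ and $\Gamma$. □

The next lemma replaces the independence between cells that would be available in a regression model.

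**Lemma 6** *Let $\mathcal A_k$ be disjoint predictable subsets of $\{1,\dots,n\}$ of size at most $m$. Let $Z_j$ be complex martingale increments with $E(|Z_j|^2\mid\mathcal F_{j-1})\le v$. Put $\Lambda_k=\prod_{j\in\mathcal A_k}(1+Z_j)$ and $\gamma=(1+v)^m$. For disjoint finite index sets $I$ and $I'$,*
$$E\Big[\prod_{k\in I}|\Lambda_k-1|^2\prod_{k\in I'}|\Lambda_k|^2\Big]\le(\gamma-1)^{|I|}\gamma^{|I'|}.$$

*Proof* Let $\Lambda_{kj}$ be the product up to time $j$, and $m_{kj}$ its number of factors. Put
$$V_{kj}=\big|\Lambda_{kj}-\mathbf 1[k\in I]\big|^2+\big((1+v)^{m-m_{kj}}-1\big)|\Lambda_{kj}|^2.$$
At a time $j\in\mathcal A_k$, the first term increases in conditional mean by at most $v|\Lambda_{k,j-1}|^2$, and the second decreases by at least this amount. So $V_{kj}$ is a nonnegative supermartingale in $j$. At each time at most one of these processes moves, and its index is predictable. Their product over $I\cup I'$ is therefore a supermartingale. Comparing times $0$ and $n$ gives the result. □

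## 6 Proof of (3.3)

We use the notation of Lemma 2. The idea is that a common translation of neighboring coefficients $\theta_k$ rotates the phase of the ripple and changes little else. Random shifts hide the phase of narrow-band signals in a similar way in multi-reference alignment [3]. Here the shifts overlap and the observations are dependent. We handle this with two devices from statistical mechanics, an expansion into connected clusters and a complex translation in the manner of [15].

Put $Q_k=\prod_{j\in\mathcal A_k}f_*(e_j)$ and $E_k(\alpha)=P_k-Q_k$. Expand $\prod_k(Q_k+E_k)$, and in each term group the factors $E_k$ into maximal runs of consecutive indices. Differentiating one run at a time and summing again gives
$$\partial_\alpha\prod_kP_k=\sum_I\Big(\partial_\alpha\prod_{k\in I}E_k(\alpha)\Big)\prod_{k\in I'}Q_k\prod_{k\notin I\cup I'}P_k.\tag{6.1}$$
Here $I$ ranges over the nonempty intervals of cell indices, and $I'$ consists of the at most two neighbors of $I$.

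Fix $I=\{k_1,\dots,k_2\}$, and call $\theta_{k_1-1},\dots,\theta_{k_2}$ the inner coefficients. The last product in (6.1) does not involve them. Fix $\alpha$ and the other coefficients. With $\Pi$ the prior of the inner coefficients, define
$$H(\beta)=G\prod_{k\notin I\cup I'}P_k\int\prod_{k\in I}E_k(\beta)\prod_{k\in I'}Q_k\,d\Pi .$$
For each path this is a trigonometric polynomial $\sum_pH_pe^{\mathrm ip\beta}$. We claim that, for real $\beta$,
$$\|H(\beta\pm\mathrm i\omega\tau)\|_1\le1,\tag{6.2}$$
where the norm is the Lebesgue integral over paths.

In the integral for $H(\beta+\omega z)$, translate every inner coefficient by $z$. For real $z$ this is a change of variables. The resulting identity extends to complex $z$, because both sides are entire. Take $z=\pm\mathrm i\tau$. The translation has three effects.

1. The modulus of the prior density is multiplied by $e^{(|I|+1)/2}$.
2. On the cells of $I$ the bumps sum to one. Hence $f_{\beta+\omega z}(e_j)$ becomes $f_*(e_j-z)+U_{\beta,z}''(e_j)$, and $f_*(e_j)$ becomes $f_*(e_j-z)$.
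3. On the cells of $I'$, the factor $f_*(e_j)$ becomes $f_*(e_j-t_jz)$ with a predictable $t_j\in[0,1]$.

Write each new factor as $f_*(e_j)(1+Z_j)$. For fixed real $\theta$, work under the probability density
$$G\prod_{k\notin I\cup I'}P_k\prod_{k\in I\cup I'}Q_k.$$
At the times concerned, $e_j$ then has conditional density $f_*$. Each new factor integrates to one, since $f_*$ is entire with Gaussian decay on horizontal strips and $\int U_{\beta,z}''=0$. So the $Z_j$ are martingale increments; at all other times we set $Z_j=0$. Moreover $f_*\ge\varphi/2$, and
$$|f_*(y-tz)-f_*(y)|\le C\tau(1+|y|^3)\varphi(y),\qquad|U_{\beta,z}''(y)|\le Cae^{-y^2/(4\tau^2)}$$
for $0\le t\le1$. As $a^2\le\tau$, the conditional variances are at most
$$v=C(\tau^2+a^2\tau)\le C\tau^2.$$
Thus $mv=O(\lambda^{-2})$ and $\gamma=(1+v)^m\to1$.

After division by $Q_k$, the translated $E_k$ is a difference $\Lambda_k-\Lambda_k'$ of two products of the kind in Lemma 6. Bound its modulus by $|\Lambda_k-1|+|\Lambda_k'-1|$ and multiply out. The Cauchy–Schwarz inequality and Lemma 6, applied to each of the $2^{|I|}$ terms, give
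$$\|H(\beta\pm\mathrm i\omega\tau)\|_1\le e^{(|I|+1)/2}\,2^{|I|}(\gamma-1)^{|I|/2}\gamma.$$
For large $n$ this is at most one for every $I$, which proves (6.2).

Taking Fourier coefficients in (6.2) yields $\|H_p\|_1\le e^{-|p|\omega\tau}=n^{-|p|}$. Hence $\|H'(\alpha)\|_1\le C/n$. Now integrate over the remaining coefficients and sum over the $O(K^2)$ intervals in (6.1). We obtain
$$\sup_\alpha\|\partial_\alpha M_\alpha\|_1\le CK^2/n\to0,$$
and (3.3) follows by integration in $\alpha$. □

## 7 Proof of (4.9)

The ergodic theorem, applied to $\inf_{0\le x\le1}f(x-r(X_j))$, shows that $\bar g$ exceeds a positive constant on $[0,1]$ with probability tending to one. We work on this event and on that of Lemma 5.

Let $\|\varrho'\|,\|\varrho''\|\le\lambda$, so that $\Delta=\varrho-r$ belongs to $\mathcal D$. Put
$$F_J(t)=\int_JF(t+\Delta(x))\bar g(x)\,dx\Big/\int_J\bar g(x)\,dx.$$
Apply Lemma 5 to the numerator and denominator of $\mathbb F_J$, and use $\|\nabla_yF_J\|\le Cy$. For $\ell$ and $y$ as in (1.1), this gives
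$$\|\mathbb F_J-F_J\|\le\frac{C\lambda}{\sqrt{n\ell}},\qquad\|\nabla_y(\mathbb F_J-F_J)\|\le C\lambda\sqrt{\frac y{n\ell}}.\tag{7.1}$$
By approximation with Bernstein polynomials, some rational polynomial within $1/n$ of $r$ satisfies the derivative bounds. For it $\|F_J-F\|\le C/n$, so it is admissible by (7.1).

Now let $\varrho$ be the selected polynomial, plus the constant that centers its residuals. Adding a constant preserves admissibility. By (1.1) and (7.1),
$$\|F_J-F_{J'}\|\le\frac{2\lambda^2}{\sqrt{n\ell}},\qquad\|\nabla_y(F_J-F_{J'})\|\le2\lambda^2\sqrt{\frac y{n\ell}}.\tag{7.2}$$

Let $\Omega=\max\Delta-\min\Delta$. We first show that
$$\Omega\le C\lambda^2n^{-2/5},\qquad\|\Delta'\|\le C\lambda^2n^{-1/5}.\tag{7.3}$$
Take $\ell=n^{-1/5}$. The mean value theorem on intervals of length $4\ell$ gives $\|\Delta'\|\le\Omega/(4\ell)+8\lambda\ell$, so it suffices to bound $\Omega$. Suppose $\Omega\ge\lambda^2\ell^2$. Then $\Delta$ varies by at most $\Omega/3$ on each interval of length $\ell$. Choose such intervals $J$ and $J'$ containing a maximizer and a minimizer of $\Delta$. We get
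$$F(\Omega/3)-F(0)\le\|F_J-F_{J'}\|\le2\lambda^2n^{-2/5}.$$
Since $f$ is positive and continuous, (7.3) follows.

The next lemma says that $F$ cannot be very rough on scales at which an admissible function is still inaccurate.

**Lemma 7** *For $0<y\le\Omega/2$ we have $\|\nabla_y\nabla_yF\|\le C\lambda^{5/2}n^{-1/2}y^{1/4}$.*

*Proof* Put
$$S=\sup_{0<y,z\le\Omega/2}\frac{\|\nabla_y\nabla_zF\|}{(yz)^{1/8}}.$$
This is finite because $\|\nabla_y\nabla_zF\|\le C\min(y,z)$. By symmetry we need only consider $y\le z$. Set $\ell=\sqrt y/\lambda$. If $\ell<n^{-1/3}$, then
$$\|\nabla_y\nabla_zF\|\le Cy\le C\lambda^{3/2}n^{-1/2}y^{1/4}.$$

Suppose $\ell\ge n^{-1/3}$. By the mean value theorem and (7.3), there is an $x_0$ with $|\Delta'(x_0)|\le\Omega\le\sqrt z$. Let $x_1$ be a point nearest to $x_0$ with $|\Delta(x_1)-\Delta(x_0)|=z$. Then $|\Delta'(x_1)|\le4\sqrt{\lambda z}$. If $|x_1-x_0|\le\sqrt{z/\lambda}$, this follows from $\|\Delta''\|\le2\lambda$. Otherwise, use in addition the mean value theorem on the interval of length $\sqrt{z/\lambda}$ running from $x_1$ towards $x_0$, where $\Delta$ varies by at most $2z$.

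For $k=0,1$, choose an interval $J_k\subset[0,1]$ of length $\ell$ containing $x_k$. On it,
$$|\Delta-\Delta(x_k)|\le4\ell\sqrt{\lambda z}+\lambda\ell^2\le5z\lambda^{-1/2}.$$
By the definition of $S$, therefore,
$$\|\nabla_yF_{J_k}-\nabla_yF(\cdot+\Delta(x_k))\|\le(5\lambda^{-1/2})^{1/8}S(yz)^{1/8}\le\tfrac14S(yz)^{1/8}.$$
Together with (7.2), this gives
$$\|\nabla_y\nabla_zF\|\le2\lambda^{5/2}n^{-1/2}y^{1/4}+\tfrac12S(yz)^{1/8}.$$
Since $y^{1/4}\le(yz)^{1/8}$, the two cases yield $S\le C\lambda^{5/2}n^{-1/2}+S/2$. The lemma follows on taking $z=y$. □

On an interval of length $\Omega$, the function $F$ differs from its chord by at most $\sup_{y\le\Omega/2}\|\nabla_y\nabla_yF\|$. This is the simplest case of Whitney's inequality [23]. To verify it, center a second difference at a point of largest deviation, with step equal to the distance to the nearer endpoint.

Let $s_n=\int_0^1\Delta\bar g\big/\int_0^1\bar g$. Averaging commutes with affine functions, so Lemma 7 and (7.3) give
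$$\|F_{[0,1]}-F(\cdot+s_n)\|\le C\lambda^3n^{-3/5}.\tag{7.4}$$
Divide $[0,1]$ into $\lceil n^{1/5}\rceil$ equal intervals, and apply (5.2) on each with $y=C\lambda^2n^{-2/5}$. This gives
$$\sup_t\big|\nu([0,1],t+\Delta)-\nu([0,1],t+s_n)\big|\le C\lambda^2n^{-3/5}.\tag{7.5}$$
The mass $p_n=\mu_n([0,1]\times\mathbb R)$ is bounded away from zero by (5.1). As $\mu_n=\mu+\nu$, the first part of (4.9) follows from (7.4) and (7.5).

Finally, the residuals are centered, so
$$p_ns_n=\frac1n\sum_{j=1}^n\varepsilon_j\mathbf 1[0\le X_{j-1}\le1]-\int_{[0,1]\times\mathbb R}(\Delta(x)-s_n)\,\nu(dx,dy).$$
The first term is $O_p(n^{-1/2})$ by orthogonality of martingale increments. By integration by parts, (5.1) and (7.3), the second is at most $C\|\Delta'\|\sqrt{\lambda/n}=o(n^{-1/2})$ in absolute value. Hence $s_n=O_p(n^{-1/2})$. □
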